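# Robust Logistic Regression by Linear Programming Needs Quadratically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression in dimension $p$ with $n$ authentic samples and $\lambda n$ arbitrary outliers, and ask how robust a linear program that reweights the samples can be. The program may use arbitrary features and auxiliary variables. It must accept authentic samples whose size is smaller than $n$ by a logarithmic factor. For programs of polynomial size whose constraints involve only the retained samples, we prove that the best error is, up to logarithmic factors,
$$\min\Big\{1,\ \sqrt{p/n}+\lambda+\sqrt{\lambda p/\sqrt n}\Big\}.$$
One semidefinite constraint removes the last term. Hence dimension-free error rates need about $p^2$ samples with linear programming and about $p$ with semidefinite programming. The lower bound is unconditional. A polynomial gap persists for programs of stretched-exponential size and for Sherali–Adams lifts. We also determine the breakdown point of moment-constrained programs in binary classification.

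## 1 Introduction

In logistic regression (LR) with Gaussian covariates, the correlation $\mathbb E[yx]$ is parallel to the parameter. Feng, Xu, Mannor and Yan [1] built a robust estimator, RoLR, on this fact. RoLR discards long covariates and maximizes the correlation under the least favorable weighting of the remaining samples. The admissible weightings form a polytope, so the method rests on linear programming (LP). They asserted an error of order $\lambda+\sqrt{p/n}$, and thus a breakdown point independent of the dimension.

Guarantees of this kind were later obtained by spectral filtering and semidefinite programming (SDP). The question raised by [1] remained: can some polytope of weightings do the same? A natural attempt is to bound the weighted covariance entry by entry. This works once $n$ exceeds roughly $p^2$. We show that other features, extended formulations and lift-and-project constraints do not lower this threshold.

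The relevant quantity is the size $n_0$ at which a program's constraints accept authentic samples. We prove three results.

* An explicit LP has excess error $\tilde O\big(\sqrt{\lambda p/\sqrt{n_0}}\big)$. The corresponding SDP has no such term (Theorem 1).
* Every LP with $s$ inequalities on the retained samples suffers this error, up to a power of $\log(sn)$, as soon as $n\gtrsim n_0\log(sn)$. If inequalities may also inspect individual samples, the threshold $n_0\approx p^2$ is unchanged (Theorem 2).
* For every link, including noiseless classification, LPs with moment constraints have optimal breakdown point $\tilde\Theta(\sqrt{n_0}/p)$ (Theorem 3).

In particular, RoLR itself breaks down at $\lambda=\tilde O(1/\sqrt p)$. Theorems 2 and 3 are the main contributions. The proofs are in the supplementary material.

## 2 Related Works

Efficient robust estimation in high dimension began with [2, 3]. Its central tool is that a spectral bound on the weighted covariance controls the weighted mean [2, 4]. Theorem 1 is a routine use of this tool. Robust algorithms for classification and generalized linear models now give strong guarantees [5–9], through methods that lie outside the programs studied here. Known limitations concern convex loss minimization [10, 11]. Chandrasekaran and Jordan [12] showed that particular weaker relaxations can be compensated by more samples.

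Lower bounds against all LP formulations go back to Yannakakis [13]. The closest result is that of Braun, Fiorini, Pokutta and Steurer [14], who showed that small LPs cannot approximate certain SDPs. There are also bounds for worst-case [15, 16] and random [17] constraint satisfaction, and for monotone LPs [18], which resemble our model. These results do not settle our problem. An estimator need not approximate any prescribed convex set. It only has to accept typical samples and exclude harmful weightings, and it may choose its own features.

Our proofs borrow four ideas: signed combinations of integral solutions [15], the information-theoretic analysis of product functions [19, 20], hypercontractivity on the sphere [21], and outliers placed along a hidden direction [22]. To our knowledge, no separation in sample complexity between general LP and SDP relaxations was previously known in robust estimation.

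## 3 Robust Logistic Regression

### 3.1 Problem Setup

Let $\gamma=\mathcal N(0,I_p)$, with $p$ larger than an absolute constant. An authentic sample has $x\sim\gamma$ and $y\in\{\pm1\}$ with
$$\mathbb E[y\mid x]=\psi(\langle\beta^*,x\rangle),\qquad \beta^*\in B_2^p .$$
For LR, $\psi(u)=\mathbb E\tanh((u+\xi)/2)$, where $\xi\sim\mathcal N(0,\sigma_e^2)$ and $\sigma_e\ge0$ is fixed. Note that $|\psi(u)|\le|u|$. We write $c,C$ for positive constants that depend at most on $\psi$.

Like RoLR, we work with the sufficient statistic $z=yx$. Its law is
$$P_\beta=(1+\psi(\langle\beta,\cdot\rangle))\,\gamma .$$
Its mean $\mu(\beta)$ is parallel to $\beta$ and has length $\mathbb E[g\psi(\|\beta\|g)]$, where $g\sim\mathcal N(0,1)$. For LR this length has positive derivative in $\|\beta\|\in[0,1]$. So $\mu$ is bi-Lipschitz on $B_2^p$, and we measure errors in $\mu$.

An adversary inserts $n_1=\lambda n\le n$ points among $n$ authentic ones. Put $N=n+n_1$.

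An unrestricted LP can simulate any efficient algorithm, so a lower bound needs a notion of relaxation.

**Definition 1** (Weight program). A *weight program of size $s\ge1$* assigns to each data set $z_1,\dots,z_N$ a linear system in weights $t\in\mathbb R^N$ and auxiliary variables $w$. The system has any number of equations, including $\sum t_i=1$, and $s$ inequalities $\ell_j(t,w)\ge0$. Weights are *feasible* if they extend to a solution and also satisfy $0\le t_i\le1/n$.

**Definition 2** (Acceptance). The program *accepts samples of size $n_0$ with locality $d$* if there are

* a set $\mathcal A\subset(\mathbb R^p)^{n_0}$ with $P_\beta^{n_0}(\mathcal A)\ge1-n_0^{-10}$ for all $\beta\in B_2^p$,
* index sets $I_j$ of size at most $d$, and measurable functions $f_j\ge0$,

with the following property. For every data set and every tuple $S$ of $n_0$ distinct indices with $z_S\in\mathcal A$, the system has a solution in which $t$ is uniform on $S$ and
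$$\ell_j(t,w)=f_j(z_S,z_{I_j})\quad\text{for all }j.$$

Thus a typical subsample solves the system, and each slack depends on at most $d$ further samples. There are two main examples.

A *moment program* imposes $\sum_it_i\phi(z_i)\in\mathcal K$. Here $\phi$ is any fixed measurable map into a finite-dimensional space, and $\mathcal K$ is a projection of a fixed polyhedron with $s$ inequalities. Its locality is $0$. The set $\mathcal K$ may have exponentially many facets, as in the approximation of Euclidean balls in [23].

A *Sherali–Adams lift* adds variables for products of up to $d$ selection indicators. It multiplies constraints by such indicators and their complements. Its locality is at most $d$.

As in RoLR, a program defines the max–min estimate
$$\hat\beta\in\arg\max_{\beta\in B_2^p}\ \min_{t\text{ feasible}}\ \sum_it_i\langle\beta,z_i\rangle. \tag{1}$$
Let $\hat\mu$ be the shortest feasible vector $\sum t_iz_i$. When $\hat\mu\ne0$, we have $\hat\beta=\hat\mu/\|\hat\mu\|$.

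### 3.2 Algorithm

---

**Algorithm 1** Covariance-constrained reweighting

**Input:** $z_1,\dots,z_N$ and integers $n\ge n_0\ge p$.

**Constraints:** With $\Sigma_t=\sum t_iz_iz_i^\top$, impose $\sum t_i=1$, $0\le t_i\le1/n$, and one of

* (LP) $\ |(\Sigma_t-I)_{ab}|\le C\sqrt{\log n_0/n_0}$ for all $a,b$;
* (SDP) $\ \|\Sigma_t-I\|_{\rm op}\le C\sqrt{p/n_0}$.

**Output:** $\hat\mu$ and $\hat\beta$.

---

The LP version is a moment program of size $p(p+1)$. By Bernstein's inequality it accepts samples of size $n_0$.

### 3.3 Performance Guarantee and Its Optimality

**Theorem 1** (Upper bounds). *With probability at least $1-C/p$, both versions of Algorithm 1 are feasible, and every feasible $t$ satisfies*
$$\Big\|\sum_it_iz_i-\mu(\beta^*)\Big\|\le C\Big(\sqrt{p/n_0}+\lambda\sqrt{\log(e/\lambda)}+E\Big).$$
*Here $E=\sqrt{\lambda p}\,(\log n_0/n_0)^{1/4}$ for the LP and $E=0$ for the SDP.*

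The next theorem shows that no LP avoids an extra term.

**Theorem 2** (Lower bound). *Let a weight program of size $s$ accept samples of size $n_0\ge p$ with locality $d$. Let $k\ge\max\{d,\log(sN)\}$ be an integer. Suppose that $Ckn_0\le n\le n_0^2$ and $\lambda\ge n_0^{-1/2}$. Put $\alpha=1/2$ if $d=0$, and $\alpha=1/4$ otherwise. Let $\Delta$ satisfy*
$$\lambda\le\Delta\le\frac{c}{k^{3/2}}\min\Big\{1,\ \lambda\Big(\frac{p}{\lambda\sqrt{n_0}}\Big)^{\alpha}\Big\}. \tag{2}$$
*Then there are a parameter with $\|\beta^*\|=\Delta$ and an adversary such that, with probability at least $3/4$, some feasible $t$ satisfies*
$$\max_i|t_i-1/N|\le N^{-2},\qquad \Big\|\sum_it_iz_i\Big\|\le C\sqrt{p/n}.$$
*In particular, $\|\hat\mu-\mu(\beta^*)\|\ge c\Delta-C\sqrt{p/n}$.*

So the program cannot exclude even one outlier, and it reports the correlation it would find if all labels were noise.

**Remark 1.** Take $d=0$, $s=\mathrm{poly}(n)$ and $n_0=n/(Ck)$. The terms $\sqrt{p/n}$ and $\lambda$ are unavoidable for any estimator. Theorems 1 and 2 therefore give the rate in the abstract.

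For polylogarithmic locality and any $n_0\le p^{2-\epsilon}$, take $\lambda=(\sqrt{n_0}/p)^{1/3}$. Every program of quasi-polynomial size then has error $1/\mathrm{polylog}\,p$, while the SDP has error $p^{-\Omega(\epsilon)}+O(\sqrt{p/n_0})$.

The required size is stretched-exponential. For example, let $n_0=p^{3/2}$ and $\lambda=p^{-1/4}$. A program of locality $0$ needs $\exp(\tilde\Omega(p^{1/6}))$ inequalities to match the SDP for all $n\in[n_0,p^{5/3}]$.

**Remark 2.** For symmetric moment constraints, the gap between $n_0$ and $n$ amounts to a logarithmic factor in the tolerances. Suppose $\mathcal K=-\mathcal K$ accepts samples of size $Ln_0$, where $L\ge2$. Then $(4L+1)\mathcal K$ accepts samples of size $n_0$.

To see this, split a sample into $L$ blocks with feature means $X_1,\dots,X_L$. Resampling one block shows that, for some $x_0$, we have $X_1\in x_0+2L\mathcal K$ except with probability $2(Ln_0)^{-10}$. With positive probability all blocks lie in this set while their average lies in $\mathcal K$. Hence $x_0\in(2L+1)\mathcal K$.

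The proof of Theorem 2 hides a pure-noise sample inside the contaminated data. The uniform weights are a signed combination of noise subsamples, and of such subsamples with one point exchanged. Nearly all of them are accepted. A single slack function has too little information about the outlier direction to react strongly to one exchange. Thus the signed combination satisfies every inequality, up to an error that can be repaired.

## 4 Robust Binary Classification

### 4.1 Problem Setup

In classification, $y=\operatorname{sign}(\langle\beta^*,x\rangle+\xi)$, with ties broken at random. More generally, let $\psi$ be any odd, nondecreasing, nonzero function into $[-1,1]$. We now take $\|\beta^*\|=1$, as in [1]. Theorem 1 holds for all these links. We ask at which $\lambda$ a fixed moment program breaks down as $n\to\infty$.

### 4.2 Breakdown Point

**Theorem 3.** *Let a moment program of size $s$ accept samples of size $n_0\ge p$, and put $k=\lceil\log(sn_0)\rceil$. Suppose*
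$$Ck^{5/2}\sqrt{n_0}/p\le\lambda\le1 .$$
*Then there are a unit vector $\beta^*$ and an adversary with the following property. With probability tending to one as $n\to\infty$, some feasible vector $\sum t_iz_i$ is nonzero and within angle $1/p$ of $-\beta^*$. Consequently $\|\hat\beta-\beta^*\|\ge1-1/p$.*

Together with Theorem 1, this identifies the optimal breakdown point of polynomial-size moment programs as $\tilde\Theta(\sqrt{n_0}/p)$, for $Cp\le n_0\le p^2$.

**Remark 3.** RoLR is the moment program that gives zero weight to samples longer than a threshold. With threshold $\sqrt{2p}$ it accepts samples of size $p$, and a larger threshold only adds feasible weights. In our units the threshold of [1] is $4\sqrt{\log(pn)}$, which exceeds $\sqrt{2p}$ for large $n$. So RoLR fails at $\lambda=C\log^{5/2}p/\sqrt p$, and the asymptotic bound $3.54\lambda$ in Remark 1 of [1] does not hold. The proof there bounds the outliers at covariance scale $I/n$ but evaluates the signal at scale $I$.

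## 5 Conclusions

Linear relaxations can make LR robust, but they need about $p^2$ samples where one spectral constraint needs about $p$. Our results leave three questions open. Theorem 2 does not cover a program tuned to accept samples of size $n$ but not of size $n/(Ck)$. Its hard parameter has small norm, and we treat unit norm only for moment programs and large $n$. Finally, we do not know whether $\alpha=1/4$ is sharp for positive locality.

# Supplementary Material

## A Proof of Theorem 1

Authentic samples satisfy $zz^\top=xx^\top$. By Bernstein's inequality and standard Gaussian matrix bounds [24], the following hold with the stated probability.

* The uniform weights on the authentic samples are feasible.
* Their mean and second moment are within $C\sqrt{p/n}$ of $\mu(\beta^*)$ and $I$.
* Every set $J$ of $n_1$ authentic samples has $\|\frac1n\sum_Jz_iz_i^\top\|_{\rm op}\le\omega:=C(p/n+\lambda\log(e/\lambda))$. This uses a union bound over $J$.

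Let $t$ be feasible, and put $\theta=\|\Sigma_t-I\|_{\rm op}$. For authentic $i$ let $r_i=1/n-t_i$. Then $\sum r_i$ equals the total outlier weight, which is at most $\lambda$. For a unit vector $u$, it follows that
$$\sum_{\rm authentic} r_i\langle u,z_i\rangle^2\le\omega,\qquad\sum_{\rm outliers}t_i\langle u,z_i\rangle^2\le\theta+C\sqrt{p/n}+\omega .$$
Cauchy–Schwarz bounds the error by $C(\sqrt{p/n}+\lambda\sqrt{\log(e/\lambda)}+\sqrt{\lambda\theta})$. For the LP, $\theta\le Cp\sqrt{\log n_0/n_0}$. For the SDP, $\sqrt{\lambda\theta}\le C(\lambda+\sqrt{p/n_0})$. ∎

## B Technical Lemmas for Proving Theorems 2 and 3

**Tools.** Let $\pi$ be the uniform law on $S^{p-1}$. We use three classical facts.

1. *Funk–Hecke formula* [25]. Let $q(\langle u,v\rangle)$ be a probability density in $u$ relative to $\pi$. Integration against this kernel multiplies spherical harmonics of degree $\ell$ by $m_\ell=\mathbb E_qP_\ell(\langle u,v\rangle)$. Here $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$.
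2. *Laplace's formula* [25]. We have $P_\ell(r)=\mathbb E(r+\mathrm i\zeta\sqrt{1-r^2})^\ell$, where $\zeta$ is a coordinate of a uniform point of $S^{p-2}$.
3. *Hypercontractivity.* A spherical harmonic $h$ of degree $\ell$ satisfies $\|h\|_q\le q^{\ell/2}\|h\|_2$ for $q\ge2$. This follows by applying the Gaussian inequality [26] to its homogeneous extension, since the radial factor has $L^q$ norm at least its $L^2$ norm.

**The hidden-direction law.** Fix an odd function $\chi:\mathbb R\to[-1,1]$ with $u\chi(u)\ge0$. Fix $\vartheta\in(0,1]$ and $\varepsilon\in[0,p^{-1/2}]$. Put $R=3/\vartheta$, and assume $R\le c\sqrt p$. The shell $G=\{p/2\le\|z\|^2\le2p\}$ satisfies $\gamma(G^c)\le2e^{-p/11}$.

For a unit vector $v$, define the outlier law $O_v$ as follows. Its radial law is that of $\gamma$, and it agrees with $\gamma$ outside $G$. On a sphere of radius $\rho$ in $G$, it is uniform on the band $\{-R-1\le\langle v,z\rangle\le-R\}$ with probability $\theta_\rho$. Otherwise it is uniform on the sphere. Put
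$$\nu_v=\frac{(1+\chi(\langle v,\cdot\rangle))\gamma+\vartheta O_v}{1+\vartheta}. \tag{S.1}$$
Choose $\theta_\rho$ so that $\nu_v$ has conditional mean $-\varepsilon v/(1+\vartheta)$ on each sphere in $G$. This is possible because the first component has conditional mean in $[0,\sqrt2]\,v$, and $\sqrt2+\varepsilon\le\vartheta R$.

The radial law of $\nu_v$ is that of $\gamma$, so $\int\nu_v\,d\pi(v)=\gamma$. On a sphere in $G$, the density of $u=\langle v,z\rangle$ is at least $c(1-u^2/\rho^2)^{p/2}$. The band therefore has measure at least $e^{-CR^2}$. Hence
$$d\nu_v/d\gamma\le e^{C_1R^2}\ \text{ on }G,\qquad d\nu_v/d\gamma\le2\ \text{ outside }G. \tag{S.2}$$

The first lemma says that $\nu_v$ is nearly Gaussian to an observer with limited information about $v$.

**Lemma S.1** (Smoothing). *Let $\kappa\ge\log p$ be an integer with $b:=C_2R\sqrt{\kappa/p}\le e^{-4}$, where $C_2$ is a large constant. Let $v$ have density $\sigma\le e^\kappa$ relative to $\pi$, and put $h=d(\mathbb E\nu_v)/d\gamma-1$. On each sphere in $G$,*
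$$h=\sum_{\ell=1}^{\kappa}h_\ell+h_>,\qquad\|h_\ell\|_2\le\vartheta b^{\max(\ell,2)},\qquad\|h_>\|_2\le e^{-3\kappa}.$$
*Here $h_\ell$ is a spherical harmonic of degree $\ell$, and $h_>$ has mean zero. Consequently $\|h\|_{L^2(\gamma)}\le CR\kappa/p$.*

*Proof.* Fix a sphere in $G$, of radius $\rho$. By the Funk–Hecke formula, $h_\ell=m_\ell\sigma_\ell$, where $\sigma_\ell$ is the degree-$\ell$ component of $\sigma$.

Put $r=\langle v,z\rangle/\rho$ and $V=|r+\mathrm i\zeta\sqrt{1-r^2}|$. Then $V\le\min\{1,|r|+|\zeta|\}$. The conditional law of $\nu_v$ is at most twice the uniform law plus $\vartheta$ times the band law. Uniform coordinates have $L^\ell$ norm at most $C\sqrt{\ell/p}$, and $\vartheta R^\ell\ge3$. Laplace's formula gives
$$|m_\ell|\le\mathbb EV^\ell\le\vartheta\big(CR\sqrt{\ell/p}\big)^\ell .$$

For $\ell\le\kappa$, take $q=2\kappa/\ell$. By Hölder's inequality and hypercontractivity,
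$$\|\sigma_\ell\|_2^2\le\|\sigma\|_{q/(q-1)}\|\sigma_\ell\|_q\le e^{\kappa/q}q^{\ell/2}\|\sigma_\ell\|_2 .$$
Thus $\|\sigma_\ell\|_2\le(2e\kappa/\ell)^{\ell/2}$, and $\|h_\ell\|_2\le\vartheta b^\ell$.

For $\ell=1$, the choice of $\theta_\rho$ gives $|m_1|\le\sqrt2/p$. So $\|h_1\|_2\le4\sqrt\kappa/p\le\vartheta b^2$.

For $\ell>\kappa$, we have $|m_\ell|\le\mathbb EV^\kappa\le b^\kappa$. So $\|h_>\|_2\le b^\kappa\|\sigma\|_2\le e^{-3\kappa}$.

Finally, $|h|\le1$ outside $G$, and $\gamma(G^c)\le e^{-6\kappa}$. Summing the bounds and using $\vartheta b^2=3C_2^2R\kappa/p$ proves the last claim. ∎

**The exchange experiment.** Draw $v\sim\pi$, and independently draw $n_0\ge p$ *pools*, each of $L\ge2$ independent points from $\gamma$. Draw $M\ge1$ *extra* points, independent of each other and of the pools given $v$. Of these, $M_1$ have law $\nu_v$ and the rest have law $\gamma$. Let $Y$ consist of $v$ and all the points. Designate at most $d$ fixed positions as *named*.

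Pick $a_i$ uniformly from pool $i$, and pick $e$ uniformly from the extra points. Write $a=(a_1,\dots,a_{n_0})$. Let $a^i$ be $a$ with $a_i$ replaced by $e$.

**Lemma S.2** (Exchange). *Let $f\ge0$ be a function of a tuple and the named points. Let $g\ge0$ be a function of $Y$ with $f(a)g(Y)\le1$. Put*
$$Z=\mathbb E[f(a)g(Y)],\qquad Z_i=\mathbb E[f(a^i)g(Y)].$$
*Suppose $Z\ge e^{-K}$ for an integer $K\ge\max\{d,\log n_0\}$. Suppose also that $\kappa=2K+\lceil C_1dR^2\rceil$ satisfies the hypothesis of Lemma S.1. Then*
$$\sum_{i=1}^{n_0}\Big(1-\frac{Z_i}Z\Big)\le C\Big(K+\frac{n_0K}M+\frac{M_1}M\cdot\frac{R\kappa\sqrt{n_0K}}p\Big).$$

*Proof.* Let $\mathbb Q$ have density $f(a)g(Y)/Z\le e^K$ relative to the original law $\mathbb P$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)\le K$. All expectations and conditional laws below are under $\mathbb Q$, unless stated otherwise.

Let $\mathcal N$ consist of the named extra points, the pools that contain a named point, and the picks from those pools. These pools contribute at most $d\le K$ to the sum. For any other pool $i$, let $\mathcal G_i$ consist of

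* the data $\mathcal N$;
* the positions and values of $a_1,\dots,a_i$;
* all points of the pools after $i$.

Let $\bar f(z)$ be the average of $f(a_1,\dots,a_{i-1},z,a_{i+1},\dots)$ over uniform picks from the unnamed pools after $i$. Define
$$F(z)=\frac{\bar f(z)-\bar f(a_i)}{\bar f(z)+\bar f(a_i)}\in[-1,1].$$
This function is determined by $\mathcal G_i$, and $\bar f(a_i)>0$ almost surely. Averaging out the later picks turns the density of $\mathbb Q$ into $\bar f(a_i)g(Y)/Z$. Since $r\ge1+2\frac{r-1}{r+1}$ for $r\ge0$,
$$\frac{Z_i}Z\ge\mathbb E\frac{\bar f(e)}{\bar f(a_i)}\ge1+2\,\mathbb EF(e). \tag{S.3}$$

We bound $\mathbb EF(e)$ by passing through several nearby laws. Write $H^2(\sigma,\sigma')=\int(\sqrt{d\sigma}-\sqrt{d\sigma'})^2\le\mathrm{KL}(\sigma\|\sigma')$. Expanding $d\sigma'$ around $d\sigma$ and applying Cauchy–Schwarz gives, for $|F|\le1$,
$$\int F\,d\sigma'\ge\int(F-F^2)\,d\sigma-2H^2,\qquad\int F^2d\sigma'\le2\int F^2d\sigma+2H^2. \tag{S.4}$$

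*Step 1: another point of the same pool.* Condition on $Y$, $\mathcal N$ and the earlier picks. The pick from pool $i$ then has probabilities $q_1,\dots,q_L$ proportional to the values of $\bar f$ on that pool. Let $\alpha_i$ be the expected divergence of $q$ from the uniform law. The chain rule gives $\sum_i\alpha_i\le K$.

Let $a'$ be a uniformly chosen unpicked point of pool $i$. Symmetrizing over pairs gives
$$-\mathbb EF(a')=\mathbb EF(a')^2=\mathbb E\,\frac1{2(L-1)}\sum_{l,l'}\frac{(q_l-q_{l'})^2}{q_l+q_{l'}} .$$
The quantity under the last expectation is at most
$$\frac1{L-1}\sum_{l,l'}(\sqrt{q_l}-\sqrt{q_{l'}})^2\le4\sum_l(\sqrt{q_l}-L^{-1/2})^2 .$$
Hence $\mathbb EF(a')^2\le4\alpha_i$.

*Step 2: a fresh Gaussian point.* Let $\eta_i$ be the expected divergence from $\gamma$ of the law of $a'$ given $\mathcal G_i$. Under $\mathbb P$, given $\mathcal N$ and the positions and values of all picks, the unpicked points of unnamed pools are independent Gaussians. Apply the chain rule to these pools in decreasing order. By convexity, forgetting the later picks only decreases each expected divergence. Therefore $\sum_i\eta_i\le K$.

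Put $\epsilon_i=8\alpha_i+2\eta_i$, so that $\sum_i\epsilon_i\le10K$. By Step 1 and (S.4),
$$\mathbb E\int F^2d\gamma\le\epsilon_i,\qquad\mathbb E\int(F-F^2)\,d\gamma\ge-2\epsilon_i .$$

*Step 3: a fresh extra point.* Put
$$\hat\nu=\gamma+\frac{M_1}M\big(\mathbb E[\nu_v\mid\mathcal G_i]-\gamma\big).$$
Under $\mathbb P$, only the named extra points in $\mathcal G_i$ depend on $v$. Replacing them by independent Gaussians gives a reference law under which $v\sim\pi$ is independent of $\mathcal G_i$. By (S.2), the $\mathbb Q$-law of $(v,\mathcal G_i)$ has density at most $e^{K+C_1dR^2}$ relative to this reference.

The marginal density of $\mathcal G_i$ is at least $e^{-K}$, except with $\mathbb Q$-probability $e^{-K}$. Outside that event, $v$ has conditional density at most $e^\kappa$, and Lemma S.1 applies. Since $|F-F^2|\le2|F|$, Cauchy–Schwarz yields
$$\mathbb E\int(F-F^2)\,d\hat\nu\ge-2\epsilon_i-C\frac{M_1}M\frac{R\kappa}p\sqrt{\epsilon_i}-3e^{-K}.$$

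*Step 4: the actual extra point.* Under $\mathbb P$, the unnamed extra points are independent given $(v,\mathcal G_i)$. So the expected divergences of their conditional $\mathbb Q$-laws from their original laws sum to at most $K$. Each named extra point contributes at most $2$ to a sum of squared Hellinger distances. Joint convexity of $H^2$ gives
$$\mathbb EH^2\big(\hat\nu,\ \mathrm{Law}(e\mid\mathcal G_i)\big)\le(K+2d)/M .$$
By (S.4), $\mathbb EF(e)\ge\mathbb E\int(F-F^2)\,d\hat\nu-6K/M$.

Insert this in (S.3) and sum over $i$. The bounds $\sum_i\sqrt{\epsilon_i}\le\sqrt{10n_0K}$ and $n_0e^{-K}\le1$ finish the proof. ∎

## C Proof of Theorem 2

**The data.** Draw $v\sim\pi$ and let $\beta^*=\Delta v$. Set
$$\delta=4\sqrt k\,\Delta,\qquad\vartheta=\frac{\lambda}{40\delta},\qquad\varepsilon=0,\qquad\delta'=\frac{\delta}{1+\vartheta-\delta\vartheta}\ge\frac\delta2 .$$
Here $\vartheta\le1$ because $\Delta\ge\lambda$. Let $\chi(u)$ be $\psi(\Delta u)/\delta'$ clipped to $[-1,1]$.

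Take $K=7k$, let $\kappa$ be as in Lemma S.2, and put $A=p/(\lambda\sqrt{n_0})\le p$. We have $R=120\delta/\lambda$. Also $\kappa\le Ck$ if $d=0$, and $\kappa\le CkR^2$ otherwise. In both cases (2) implies
$$\delta k\le c',\qquad R^2\kappa\le c'A/k, \tag{S.5}$$
where $c'$ can be made arbitrarily small through the constant in (2). In particular, the hypothesis of Lemma S.1 holds.

Draw $N$ independent points given $v$. Each is *special* with probability $\delta$, and then has law $\nu_v$. Otherwise it has law $\gamma$.

We check that this is an admissible contaminated sample. The expected number of points from the component $O_v$ is at most $\delta\vartheta N\le n_1/20$. So with probability at least $0.95$ there are at most $n_1$ of them. The other points are independent with law $(1+\delta'\chi(\langle v,\cdot\rangle))\gamma$. This agrees with $P_{\beta^*}$ on $\{|\langle v,z\rangle|\le2\sqrt k\}$, where no clipping occurs. The first $n$ of these points can therefore be coupled with an authentic sample, with failure probability at most $2Ne^{-2k}\le2/N$. The adversary supplies the remaining points.

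Condition on the set of special positions. With probability at least $0.95$, its size $M_1$ is at most $20\delta N$. Arrange the other positions into $n_0$ pools of size $L=\lfloor(N-M_1)/n_0\rfloor\ge2$. Call all remaining points extra. Their number satisfies $M\le M_1+n_0$. This is the exchange experiment.

**A signed combination of subsamples.** Given $Y$, let $U$ and $U_i$ be the laws of the index tuples of $a$ and $a^i$. Define
$$W=U+\frac MN\sum_{i=1}^{n_0}(U_i-U),$$
with $W=U$ if $M=0$. This signed measure has mass one. Average the uniform weights on a tuple against $W$. Each pool point receives $(1-M/N)/(n_0L)=1/N$, and each extra point also receives $1/N$.

After averaging over $Y$, both $a$ and $a^i$ have law $\gamma^{n_0}=P_0^{n_0}$. So the expected $|W|$-mass of unaccepted tuples is at most $3n_0^{-9}$. Since $N\le2n_0^2$, that mass is at most $N^{-3}$ except with probability $24/n_0^3$.

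**The inequalities.** Extend each $f_j$ by zero to unaccepted tuples. Let $f_j^*(Y)$ be its maximum over all tuples of distinct indices in the data. Define the event
$$B_j=\Big\{\int f_j\,dW<-e^{-4k}f_j^*\Big\}.$$
We claim that $\mathbb P(B_j)<e^{-2k}$. This is clear if $M=0$.

Otherwise, suppose the claim fails. Name the positions in $I_j$, and take $f=f_j$ and $g=\mathbf 1_{B_j}/f_j^*$. Then
$$Z-\frac MN\sum_i(Z-Z_i)=\mathbb E\Big[g\int f_j\,dW\Big]<-e^{-6k}. \tag{S.6}$$
The left side is at least $-n_0Z$, so $Z\ge e^{-7k}$. Lemma S.2 now gives
$$\frac MN\sum_i\Big(1-\frac{Z_i}Z\Big)\le C\Big(\delta k+\frac{n_0k}N+\frac{\delta R\kappa\sqrt{n_0k}}p\Big).$$
The last term in parentheses equals $R^2\kappa\sqrt k/(120A)$. By (S.5) and $n\ge Ckn_0$, the right side is at most $1$. This contradicts (S.6) and proves the claim. A union bound shows that no $B_j$ occurs, except with probability $1/N$.

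**An exactly feasible point.** Restrict $W$ to accepted tuples. For each $j$ with $f_j^*>0$, add mass $e^{-4k}$ at a tuple attaining $f_j^*$. Normalize the result to mass one, and average the solutions of Definition 2 against it.

The average satisfies every equation, because it is an affine combination of solutions. It satisfies every inequality, because no $B_j$ occurs. The removed and added masses total $O(N^{-3})$, so $t_i=1/N+O(N^{-3})$. Since $1/n-1/N\ge N^{-2}$, these weights lie in $[0,1/n]$.

Given $v$, each data point has $\mathbb E\|z\|^2=p$, and its mean has norm at most $\gamma(G^c)^{1/2}\le1/N$. By Markov's inequality, with probability at least $0.95$,
$$\Big\|\sum_it_iz_i\Big\|\le\Big\|\frac1N\sum_iz_i\Big\|+N^{-2}\sum_i\|z_i\|\le C\sqrt{p/n}.$$
Averaged over $v$, the failure probabilities sum to less than $1/4$. Hence some fixed $v$ works. The final assertion follows from $\|\mu(\beta^*)\|\ge c\Delta$ and the minimality of $\|\hat\mu\|$. ∎

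## D Proof of Theorem 3

Use (S.1) with $\chi=\psi$, $\vartheta=\lambda/10$ and $\varepsilon=p^{-1/2}$. Put $\kappa=5k$. The assumption on $\lambda$ makes $R\kappa^{5/2}\sqrt{n_0}/p$ as small a constant as we wish. Since $n_0\ge p$, we may also assume $b\sqrt\kappa\le e^{-4}$. Define
$$\nu_v^\circ=(1-\vartheta)\nu_v+\vartheta\gamma,\qquad h_v=d\nu_v^\circ/d\gamma-1 .$$
Then $\nu_v^\circ\ge\vartheta\gamma$ and $\nu_v^\circ\ge(1-2\vartheta)P_v$.

For an accepted tuple $a$, take the minimum-norm auxiliary variables that certify membership of its feature mean in $\mathcal K$. Let $f_j(a)$ be the resulting slacks. Shrink $\mathcal A$ so that all its points lie in $G$, and so that the features and auxiliary variables are bounded on it. We can keep $\gamma^{n_0}(\mathcal A^c)\le3n_0^{-10}$, because $k\le cp$.

Define the signed measure
$$W_v=\mathbf 1_{\mathcal A}(a)\Big(1+\sum_ih_v(a_i)\Big)\gamma^{n_0}(da).$$
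Without the indicator, it would have mass one and every marginal would equal $\nu_v^\circ$. We have $\int|h_v(z)|\,d\pi(v)\le2$. By Markov's inequality, for at least half of all $v$ the indicator removes absolute mass at most $n_0^{-7}$.

**The inequalities.** Put $f_j^*=\sup_{\mathcal A}f_j$, and let
$$B_j=\Big\{v:\int f_j\,dW_v<-e^{-\kappa}f_j^*\Big\}.$$
Suppose $\pi(B_j)\ge e^{-\kappa}$. Average $h_v$ over $v\in B_j$. On $G$, split the result as $h_\le+h_>$ according to Lemma S.1, and set both parts to zero outside $G$. Both parts have mean zero under $\gamma$. Hypercontractivity on each sphere gives
$$\|h_\le\|_\kappa\le\vartheta b^2\sqrt\kappa+\vartheta\sum_{\ell\ge2}(b\sqrt\kappa)^\ell\le CR\kappa^2/p .$$

Let $X=\sum_ih_\le(a_i)$ and $X'=\sum_ih_>(a_i)$, with $a\sim\gamma^{n_0}$. Symmetrization and Khintchine's inequality give
$$\|X\|_\kappa\le C\sqrt{\kappa n_0}\,\|h_\le\|_\kappa\le e^{-3}.$$
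The negative part of $1+X+X'$ is at most $|X|^\kappa+|X'|$. Its expectation is therefore at most $(1+\sqrt{n_0})e^{-3\kappa}\le e^{-2\kappa}$. So the average of $\int f_j\,dW_v$ over $B_j$ is at least $-e^{-2\kappa}f_j^*$, a contradiction.

Thus $\pi(B_j)<e^{-\kappa}$ for every $j$. Fix $\beta^*=v$ outside all the $B_j$, with removed mass at most $n_0^{-7}$.

**A feasible distribution.** Let $\tilde\nu$ be the average marginal of $W_v$, and let $T$ be the set where its density is negative. Since $\nu_v^\circ\ge\vartheta\gamma$, we have $\gamma(T)\le n_0^{-7}/\vartheta$. Add two positive measures to $W_v$.

* For each $j$, add mass $2e^{-\kappa}$ at an accepted tuple with $f_j\ge f_j^*/2$. This makes every integrated slack nonnegative.
* Add $n_0\gamma^{n_0}$ restricted to the accepted tuples that meet $T$. Since $h_v\ge-1$, the measure becomes nonnegative on those tuples. So the average marginal becomes nonnegative.

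The added mass is $O(n_0^{-4})$. After normalization, the average marginal is a probability measure $\nu^*$ on $G$. It is within total variation $O(n_0^{-4})$ of $\nu_v^\circ$. Averaging the auxiliary variables shows that $\int\phi\,d\nu^*\in\mathcal K$. Moreover,
$$\int z\,d\nu^*=-\frac{1-\vartheta}{1+\vartheta}\,\frac v{\sqrt p}+O(\sqrt p\,n_0^{-4}),$$
which is within angle $1/(2p)$ of $-v$.

**Passing to samples.** Draw $N'=\lceil(1+\lambda/2)n\rceil$ points from $\nu_v^\circ$, and couple each optimally with a point from $\nu^*$. We have $(1+\lambda/2)(1-2\vartheta)>1$. So with probability tending to one, at least $n$ of the original points come from the component $P_v$. The first $n$ of these form the authentic sample.

The adversary adds those $\nu^*$-points that are not already authentic points. Their number is $N'-n+O(n_0^{-4}n)\le\lambda n$, with probability tending to one. Any unused outliers are arbitrary. The data now contain $N'$ independent draws from $\nu^*$.

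Let $\bar\phi$ and $\hat\Gamma$ be the empirical mean and covariance of the features of these draws. Give the draws the weights
$$t_i=\frac1{N'}\Big(1+\Big\langle\phi(z_i)-\bar\phi,\ \hat\Gamma^{+}\Big(\int\phi\,d\nu^*-\bar\phi\Big)\Big\rangle\Big),$$
where $\hat\Gamma^+$ is the pseudoinverse. Give all other points weight zero.

The features are bounded $\nu^*$-almost surely. By the law of large numbers, with probability tending to one, $\hat\Gamma$ has the same range as the population covariance and $t_i=(1+o(1))/N'$ uniformly. On this event,
$$\sum t_i=1,\qquad0\le t_i\le1/n,\qquad\sum t_i\phi(z_i)=\int\phi\,d\nu^*\in\mathcal K .$$
So $t$ is feasible. Also $\sum t_iz_i\to\int z\,d\nu^*$ in probability, which proves the angle bound.

The value of (1) is nonnegative, since $\beta=0$ is allowed. Hence $\langle\hat\beta,\sum t_iz_i\rangle\ge0$. This forces $\langle\hat\beta,\beta^*\rangle\le1/p$, and therefore $\|\hat\beta-\beta^*\|\ge1-1/p$. ∎
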